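# Multioutput Tanh Networks with Unknown Error Covariance: An Exact Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— The conjugate prior method of Rossi and Vila for comparing multioutput networks rests on the determinant of the residual scatter matrix. We find the exact number $n$ of observations that it needs, for a fully connected tanh network of any depth with $d$ outputs, when the inputs have a density and the errors are Gaussian. Let $p$ be the number of parameters of the same network with one output. On a compact parameter set with nonempty interior, the prior, the posterior and the maximum likelihood estimate exist almost surely if and only if $n\ge p+d$. Our main result is that, for large $d$, the whole transition takes one observation. Fix the hidden layers, let the input density be bounded above and below on a convex body, and let the regression function have bounded rank. At $n=p+d-1$, the likelihood over unrestricted weights is then unbounded with probability $1-O(d^{-c})$. More generally, with this probability the smallest rank of the residual scatter matrix is given by an explicit formula. An exactly solved example shows that the error probability cannot in general decay faster than a power of $d$.**

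***Index Terms*— Feedforward neural network, determinant criterion, conjugate prior, maximum likelihood threshold, improper posterior.**

## I. Introduction

When several responses are fitted together and their error covariance is unknown, the Gaussian likelihood leads one to minimize the determinant of the residual scatter matrix [4]. Rossi and Vila [15] built on this criterion a Bayesian method for comparing multioutput networks. Their prior, posterior, predictive density and mode weights all involve negative powers of this determinant. Their theorems let the sample size $n$ tend to infinity, and they report good behaviour on a small data set. We ask how far $n$ can be lowered.

For linear regression with $p$ regressors and $d$ responses, the classical answer is $n\ge p+d$ [1]. For nonlinear models, Bates and Watts [2, Ch. 4] point out that the determinant vanishes as soon as one linear combination of the responses is fitted exactly. They derive rules of thumb by counting parameters.

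A count, however, does not show that the equations have a real solution. This difficulty is familiar from the maximum likelihood thresholds of Gaussian graphical models [5], [9], where the probability of existence can lie strictly between 0 and 1.

For networks, the closest results we know are interpolation theorems. A tanh network with $l$ inputs and an even number $m$ of hidden units fits any scalar response at $ml/2$ generic points [14]. With two hidden layers, the corresponding bound is about half the number of weights between them [13]; see [17] for piecewise linear activations. Applied to one response, the tanh results make the determinant vanish for $n$ up to at most about $p/2$. We know of no exact threshold for a nonlinear network.

We treat fully connected tanh networks of every depth and width, with Gaussian errors and inputs having a density. We first show that the threshold for almost sure existence is $p+d$, where $p$ is the parameter count of the *single-output* network. This step makes the dimension count rigorous.

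The main result concerns the probability of failure. We fix the hidden layers, assume a convex input domain with density bounded above and below and a regression function of bounded rank, and let $d$ grow. Then every loss of rank that the dimension count allows actually occurs, with probability tending to one. The method therefore fails one observation below the threshold, although the number of observed values per weight tends to infinity. An example shows that this cannot in general follow from an interpolation theorem valid for all responses.

The proof uses many nearly orthogonal rescaled copies of the hidden layers. Families of this kind were used by Hartigan [10] and Fukumizu [8] to show that likelihood ratios diverge with $n$. Here they produce exact zeros at a finite $n$.

Section II fixes the model. Section III gives the threshold, and Section IV the transition. Section V solves one case exactly and revisits the networks of [15]. Appendix I states the results we quote, and Appendix II contains the proofs.

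## II. Multioutput modeling framework

Consider a network with $m_0=l$ inputs, fully connected hidden layers of widths $m_1,\dots,m_L$, and $d$ linear outputs. Each hidden unit has a bias and applies $\tanh$. With $m=m_L$, we write
$$f(x,\theta)=a_0+A\varphi(x,\omega),\qquad \theta=(\omega,A,a_0)\in\mathbb R^q. \tag{1}$$
Here $\varphi\in\mathbb R^m$ is the output of the last hidden layer, and $\omega\in\mathbb R^w$ collects the hidden weights and biases. Thus
$$w=\sum_{h=1}^L m_h(m_{h-1}+1),\qquad q=w+d(m+1),\qquad p=w+m+1 .$$

We use the following notation.

- $X$, $Y$ and $F(\theta)$ are the matrices with rows $x_i'$, $y_i'$ and $f(x_i,\theta)'$, $1\le i\le n$. The vector of ones is $\mathbf 1$.
- $R(\theta)=Y-F(\theta)$ and $S(\theta)=R(\theta)'R(\theta)$. The eigenvalues of $S(\theta)$ are $\lambda_1(\theta)\le\dots\le\lambda_d(\theta)$.
- The *defect* over a set $\Theta$ is $\delta(\Theta)=\max_{\theta\in\Theta}\dim\ker S(\theta)$.

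Let $\Lambda$ be the error precision matrix. With the hyperparameters chosen in [15, eq. (17)], the conjugate prior and the posterior are proportional to
$$|\Lambda|^{n/2}e^{-\frac12\operatorname{tr}\Lambda S(\theta)}\qquad\text{and}\qquad |\Lambda|^{n}e^{-\operatorname{tr}\Lambda S(\theta)}, \tag{2}$$
with $\theta$ in a compact set $\Theta$. The approximate predictive density of [15] uses $\hat\theta_n=\operatorname{argmin}_\Theta\det S(\theta)$ and $\hat\Lambda_n=nS(\hat\theta_n)^{-1}$. The selection criterion evaluates it on samples with one observation removed.

Our assumptions are as follows. The last two are needed only for the transition.

$H_1$: The $x_i$ are i.i.d. with a density, and $y_i=\mu(x_i)+\varepsilon_i$ for a measurable function $\mu$. The errors are i.i.d. $\mathcal N_d(0,\Sigma)$, independent of $X$, with $\Sigma$ positive definite.

$H_2$: The input density vanishes outside a compact convex set $\mathcal X$, and lies between two positive constants on $\mathcal X$.

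$H_3$: The function $\mu$ takes its values in an affine subspace of dimension at most $\rho$.

Assumption $H_3$ holds whenever $\mu$ is a network whose last hidden layer has at most $\rho$ units. The fitted model (1) need not be correct.

## III. The threshold for a given number of outputs

We first need to know that no hidden parameter is redundant. For a unit $v$ of the last hidden layer, let $I_v\subset\{1,\dots,w\}$ index its own bias and incoming weights, together with all parameters of the earlier layers. Write $\partial_i=\partial/\partial\omega_i$, so that $\partial_i\varphi_v=0$ for $i\notin I_v$.

*Lemma 1:* For $\omega$ in a dense open set, the functions
$$1,\qquad \varphi_v,\qquad \partial_i\varphi_v\qquad(1\le v\le m,\ i\in I_v)$$
are linearly independent on every nonempty open subset of $\mathbb R^l$.

This is an infinitesimal relative of Fefferman's identifiability theorem [7]. We prove it directly, because we need the derivatives of different units to be independent even when they are taken in a shared parameter.

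For $n\ge d+1$, put
$$k=n-d-1,\qquad r_*=\max\{r\in\{0,\dots,m\}:\ r(k-m+r)\le w\}. \tag{3}$$
Note that $r_*\ge1$ if and only if $n<p+d$.

*Theorem 1:* Assume $H_1$, and let $\Theta$ be compact with nonempty interior.

(i) If $n\ge d+1$, then $\delta(\mathbb R^q)\le r_*$ a.s. If $n\ge p+d$, then moreover $\inf_{\mathbb R^q}\det S(\theta)>0$ a.s.

(ii) If $n<p+d$, then $\delta(\operatorname{int}\Theta)\ge1$ with positive probability.

(iii) If $n\ge p+d$, then for almost every $X$ there are $c,C>0$ such that, for $0<t\le1$,
$$c\,t^{(n-p-d+1)/2}\le \Pr\Big(\min_\Theta\lambda_1(\theta)\le t\ \Big|\ X\Big)\le C\,t^{(n-p-d+1)/2}.$$

The exponent in (iii) is that of a Wishart matrix with $n-p$ degrees of freedom. Although the outputs share the hidden weights, all of these weights can be spent on one combination of the responses.

*Corollary 1:* Under the assumptions of Theorem 1:

(i) If $n\ge p+d$, then a.s. the maximum likelihood estimate exists and both functions in (2) are integrable.

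(ii) Almost surely on the event $\delta(\operatorname{int}\Theta)\ge1$, the likelihood is unbounded and neither function in (2) is integrable. The posterior is also improper under every prior $\pi(\theta)|\Lambda|^{-(d+1)/2}$ with $\pi$ continuous and positive.

Hence the prior, posterior and estimate of [15] exist a.s. if and only if $n\ge p+d$. Its selection criterion is a.s. defined if and only if $n\ge p+d+1$.

## IV. Many outputs: a transition within one observation

Let $K$ be the orthogonal complement in $\mathbb R^n$ of $\mathbf 1$ and the columns of $Y$. Its dimension is $k$ a.s. A nonconstant combination of the hidden features fits a combination of the responses exactly when it is orthogonal to $K$. The law of $K$ is simple.

*Lemma 2:* Assume $H_1$ and $H_3$, with $d\ge\rho$ and $n\ge d+2$. There is a random subspace $V\ni\mathbf 1$ of dimension $\rho+1$ with the following property. Given $X$ and $V$, the space $K$ has the law of the row space of $\Gamma P$, where $P$ is the orthogonal projector onto $V^\perp$ and $\Gamma$ is a $k\times n$ standard Gaussian matrix.

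Since [15] works on compact sets, we keep track of the size of the weights. Let $\bar y$ be the mean response, and $s^2$ the largest eigenvalue of $n^{-1}\sum_i(y_i-\bar y)(y_i-\bar y)'$. For $1\le b\le\infty$, put
$$\Theta_b=\{\theta:\ \max_i|\omega_i|<b,\quad \|A\|_{\rm op}<bs,\quad |a_0-\bar y|<bs\}.$$
In particular $\Theta_\infty=\mathbb R^q$.

*Theorem 2:* Assume $H_1$–$H_3$. There are $c,C>0$, depending only on $l,m_1,\dots,m_L$, the input law and $\rho$, such that for all $d\ge1$, $n\ge d+2$ and $1\le b\le\infty$,
$$\Pr\Big(\min_{\theta\in\Theta_b}\operatorname{rank}S(\theta)=d-r_*\Big)\ \ge\ 1-C\min(d,b)^{-c}. \tag{4}$$

Take $n=p+d-1$. With the probability in (4), the likelihood is unbounded and the densities (2) are improper on every compact set containing $\Theta_b$. With one more observation, the likelihood is bounded and the densities are proper almost surely. The constants do not depend on $\Sigma$ or on the size of $\mu$, so a strong signal does not prevent the failure.

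The proof views the problem as a loss of rank in a $k\times m$ Gaussian matrix that depends on $\omega$. We concentrate the hidden layers on a number of nested caps of $\mathcal X$ that is logarithmic in $\min(d,b)$. On all but boundedly many caps, the required loss of rank has probability bounded below. Gaussian concentration then shows that it occurs on at least one.

## V. Case studies

### A. An exactly solvable network

*Proposition 1:* Let $l=L=m=1$ and $n=d+2$, so that $r_*=1$. Assume $H_1$ with $\mu$ constant. Then
$$\Pr\big(\delta(\mathbb R^q)=0\big)=\frac{2}{d+2}.$$

*Proof:* Order the inputs increasingly. By Lemma 2 with $\rho=0$, we may take $K$ to be spanned by $\gamma$, a standard Gaussian vector minus its average. Since $[\mathbf 1,Y]$ has full column rank, the defect is positive exactly when $\gamma'h=0$ for some $h_i=\tanh(\alpha x_i+\beta)$ with $\alpha>0$. With $G_i=\gamma_1+\dots+\gamma_i$,
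$$\gamma'h=-\sum_{i<n}G_i\,(h_{i+1}-h_i).$$
If $G_1,\dots,G_{n-1}$ have a common sign, this never vanishes. Otherwise it takes both signs, because a steep unit centred between $x_i$ and $x_{i+1}$ gives a value close to $-2G_i$. It then vanishes by continuity.

Almost surely, exactly one cyclic shift of $\gamma$ has all these partial sums positive, namely the shift that starts after the minimum of $G_1,\dots,G_n$. By exchangeability and symmetry, a common sign has probability $2/n$. ∎

The error term in (4) therefore cannot in general decay faster than a power of $d$. Moreover $p=4$ here. A theorem asserting a positive defect for all responses cannot go beyond $n=d+1$, whereas Theorem 2 reaches $n=d+3$.

### B. The networks of Rossi and Vila

The spectroscopic study in [15] has $l=13$, $d=2$ and one hidden layer, so $p=15m+1$. Each refit uses 171 observations. For data of these dimensions satisfying $H_1$, the criterion is a.s. defined if and only if $m\le11$. The seven networks compared in [15] lie in this range. A network with 12 units does not, although it has only 194 weights and biases for 342 observed values.

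The largest network in the simulation of [15] has 3 inputs and hidden layers of 7 and 10 units, so $w=108$. Table I lists the steps of (3) for these hidden layers. By Theorem 2, each step becomes sharp as $d\to\infty$.

TABLE I. Largest value of $n-d$ for which $r_*\ge r$

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $n-d$ | 118 | 63 | 44 | 34 | 27 | 23 | 19 | 16 | 14 | 11 |

## VI. Conclusion

Under $H_1$, the construction of [15] is almost surely defined for a tanh network exactly from $p+d$ observations on. Under $H_1$–$H_3$, with fixed hidden layers, many outputs and a large weight bound, it fails with high probability one observation earlier. Formula (3) gives the number of noise directions that the network can then erase.

The obstruction concerns the maximum likelihood estimate and priors with no positive definite scale matrix. Adding such a matrix to the hyperparameter $\mathcal T_1$ of [15] makes the prior and posterior proper, but does not restore $\hat\Lambda_n$.

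The constants in Theorem 2 are not explicit. For a small number of outputs and a general architecture, we prove only that the failure probability below the threshold is positive.

## Appendix I. Preliminaries

*Proposition 2 (Wilkie [16]; van den Dries [6, Ch. 4]):* Sets definable from $+,\times,<,\exp$ and real constants have a dimension, equal to $N$ for $\mathbb R^N$. It is unchanged by closure, adds under products, and is not increased by definable maps. A definable subset of $\mathbb R^N$ of dimension less than $N$ is Lebesgue null.

*Proposition 3 (parametric transversality [11, Ch. 3]):* Let $(z,Y)\mapsto H(z,Y)\in\mathbb R^n$ be a smooth submersion on the product of a manifold and a Euclidean space. For almost every $Y$, zero is a regular value of $H(\cdot,Y)$.

*Proposition 4 (John [12]):* A compact convex subset of $\mathbb R^l$ with nonempty interior has an affine image lying between the balls of radii 1 and $l$ centred at 0.

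*Proposition 5 (Gaussian concentration [3, Thm. 5.6]):* If $Z$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\Pr(Z\le \mathrm EZ-t)\le e^{-t^2/(2a^2)}$ for $t>0$.

## Appendix II. Proofs

### A. Proof of Lemma 1

The functions are analytic in $x$, and their Gram determinant on the unit ball is analytic in $\omega$. It suffices to find one $\omega$ for which they are independent on $\mathbb R^l$.

We choose the units one at a time, layer by layer, so that the inputs and all unit outputs are algebraically independent over $\mathbb R$. Let $h$ be the sum of the outputs of the layer preceding the next unit. It is not constant. If $t_1,t_2,\dots$ are linearly independent over $\mathbb Q$, the functions $e^{2t_ih}$ are algebraically independent, because distinct exponentials are linearly independent on an interval. The same then holds for the functions $\tanh(t_ih)$. The field generated so far has finite transcendence degree, so some $\tanh(t_ih)$ is transcendental over it. Give the unit bias 0 and all weights equal to this $t_i\ne0$.

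For any hidden unit $v$, write its output as $\varphi_v=\tanh z_v$. Let $D_\xi$ denote the derivative in a direction $\xi\in\mathbb R^w$. Beyond the first layer,
$$D_\xi z_v=\xi_{v0}+\sum_{u}\xi_{vu}\varphi_u+\sum_u\omega_{vu}(1-\varphi_u^2)D_\xi z_u,$$
where $u$ runs over the preceding layer. In the first layer, $D_\xi z_v=\xi_{v0}+\sum_u\xi_{vu}x^u$. Thus $D_\xi z_v$ is a polynomial in the inputs and the outputs of the layers before $v$.

Suppose $D_\xi z_v=0$. The coefficient of $\varphi_u^2$ gives $D_\xi z_u=0$ for every $u$, and then $\xi_{vu}=\xi_{v0}=0$. By induction, $\xi$ vanishes on the parameters of $v$ and of all earlier layers.

A linear relation among the functions of the lemma has the form
$$\alpha_0+\sum_v\alpha_v\varphi_v+\sum_v(1-\varphi_v^2)D_{\xi^v}z_v=0,$$
with $\xi^v$ supported in $I_v$. The coefficient of $\varphi_v^2$ gives $D_{\xi^v}z_v=0$, hence $\xi^v=0$. All the $\alpha$'s then vanish. ∎

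### B. Proof of Theorem 1

*Part (i).* Put $r=r_*+1$. We may assume $r\le d$, and it suffices to show that $\inf_\theta\lambda_r(\theta)>0$ a.s.

Fix $X$. Let $\mathcal C\subset\mathbb R^{n\times r}$ be the closure of the set of values at $X$ of the network with $r$ outputs. It is invariant under right multiplication by invertible matrices. By Proposition 2, $\dim\mathcal C\le w+r(m+1)$.

If $\lambda_r(\theta_j)\to0$, there are $d\times r$ matrices $U_j$ with orthonormal columns such that $R(\theta_j)U_j\to0$. Since $F(\theta_j)U_j\in\mathcal C$, a limit point $U$ has rank $r$ and satisfies $YU\in\mathcal C$.

If $r=m+1$, this is a.s. impossible. Indeed $[\mathbf 1,F]$ has rank at most $m+1$ for every $F\in\mathcal C$, while $[\mathbf 1,Y]$ has full column rank a.s.

Let $r\le m$. After permuting the outputs and changing the basis of the column space of $U$, the condition reads $Y_1=F-Y_2Z$. Here $Y=[Y_1,Y_2]$, $F\in\mathcal C$ and $Z\in\mathbb R^{(d-r)\times r}$. Such matrices $Y$ form a definable set of dimension at most
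$$w+r(m+1)+r(d-r)+n(d-r)=nd+w-r(k-m+r).$$
This is less than $nd$ by the maximality of $r_*$, so the set is null.

*Part (ii) and the lower bound in (iii).* Let $g(\eta)\in\mathbb R^n$, $\eta\in\mathbb R^p$, be the values at $X$ of the single-output network. Choose $\theta^0\in\operatorname{int}\Theta$ with $\omega$ as in Lemma 1 and no zero in the first row of $A$. Let $\eta^0$ describe its first output. By Lemma 1, the $p$ parameter derivatives of this output are independent analytic functions. So the Jacobian of $g$ at $\eta^0$ has rank $\min(n,p)$ for almost every $X$.

Write $Y=[y^1,Y_2]$ and $u=(1,z')'$. For $(\eta,z)$ in a small neighbourhood of $(\eta^0,0)$, there is $\theta\in\operatorname{int}\Theta$ with $F(\theta)u=g(\eta)$: take the hidden parameters of $\eta$, keep the other output rows of $\theta^0$, and solve for the first. Then
$$R(\theta)u=y^1-h(\eta,z),\qquad h(\eta,z)=g(\eta)-Y_2z .$$
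For almost every $Y_2$, the differential of $h$ at $(\eta^0,0)$ has rank $\min(n,p+d-1)$. Given $X$ and $Y_2$, the vector $y^1$ has a positive continuous density.

If $n<p+d$, the image of the neighbourhood under $h$ contains an open set, which proves (ii). If $n\ge p+d$, it contains a piece of a submanifold of dimension $p+d-1$. The points within $\sqrt t$ of this piece have volume at least a constant times $t^{(n-p-d+1)/2}$. If $y^1$ is such a point, then $\min_\Theta\lambda_1\le t$, because $|u|\ge1$. Integration over $Y_2$ gives the lower bound.

*The upper bound in (iii).* If $\lambda_1(\theta)\le t$, there are $i$ and $u$ with $u_i=1=\max_j|u_j|$ and $|R(\theta)u|^2\le dt$. Let $Y_{-i}$ be $Y$ without its $i$th column $y^i$. Then $y^i$ lies within $\sqrt{dt}$ of the set of points $g(\eta)-Y_{-i}z$, where $(\eta,z)$ ranges over a fixed compact set. This neighbourhood is covered by
$$C(1+\|Y_{-i}\|_{\rm op})^{d-1}\,t^{-(p+d-1)/2}$$
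balls of radius $\sqrt t$. Given $X$ and $Y_{-i}$, each ball has probability at most $Ct^{n/2}$. Take expectations and sum over $i$. ∎

### C. Proof of Corollary 1

Integration over $\Lambda$ turns the two functions in (2), and the posterior mentioned in (ii), into $\det S(\theta)^{-\alpha}$ up to factors bounded above and below. The exponents are $(n+d+1)/2$, $(2n+d+1)/2$ and $n/2$. The integral is infinite where $S(\theta)$ is singular. Part (i) follows from Theorem 1(i) and compactness.

For (ii), suppose that $R(\theta^0)u^0=0$, with $\theta^0\in\operatorname{int}\Theta$ and $|u^0|=1$. The likelihood tends to infinity along $\Lambda=I+tu^0u^{0\prime}$, $t\to\infty$.

The map $(\theta,u,Y)\mapsto(Y-F(\theta))u$, with $u$ on the unit sphere, is a submersion. By Proposition 3, for almost every $Y$ the $n$ components of $R(\theta)u$ are part of a coordinate system near each of their common zeros. Since $|t|^{-n}$ is not integrable near $0\in\mathbb R^n$,
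$$\int_\Theta\int_{|u|=1}|R(\theta)u|^{-n}\,du\,d\theta=\infty .$$
On $\Theta$ the eigenvalues are bounded, so $\det S(\theta)\le C\lambda_1(\theta)\le C|R(\theta)u|^2$. Hence $\int_\Theta\det S(\theta)^{-\alpha}d\theta=\infty$ for every $\alpha\ge n/2$. ∎

### D. Proof of Lemma 2

Choose an invertible $Q$ such that $Q'\Sigma Q=I$ and the last $d-\rho$ coordinates of $Q'\mu$ are constant. Then $YQ=[Y_1,\ \mathbf 1a'+E]$, where $a$ is constant and $E$ is standard Gaussian and independent of $(X,Y_1)$.

Let $V$ be spanned by $\mathbf 1$ and the columns of $Y_1$. Then $K$ consists of the vectors of $V^\perp$ orthogonal to the columns of $E$. Its conditional law is invariant under orthogonal maps of $V^\perp$, so it is uniform on the $k$-dimensional subspaces of $V^\perp$. The same is true of the row space of $\Gamma P$. ∎

### E. Proof of Theorem 2

By Theorem 1(i), we need only show that $\delta(\Theta_b)\ge r$ with the stated probability when $r=r_*\ge1$. In that case $k$ takes finitely many values. Put $\kappa=k-m+r$, so that $r\kappa\le w$. We have $\kappa\ge1$: either $r=m$ and $\kappa=k$, or $r<m$ and $(r+1)(\kappa+1)>w\ge2m$.

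Constants $c,C$ may change from line to line, and depend only on the quantities listed in the theorem. We may assume that $\min(d,b)$ is large. Let $J$ be the largest integer with
$$2^{lJ}\le\min(d,b)^{1/2}. \tag{5}$$

*Step 1: nested caps.* A fixed affine change of the inputs alters bounds on the weights only by a constant factor. So we may assume that $0\in\mathcal X$ and that the first coordinate $x^1$ ranges over $[0,1]$ on $\mathcal X$. Let $\mathcal X_j=\{x\in\mathcal X:x^1\le2^{-j}\}$, with volume $\nu_j$.

By convexity, $\{x\in\mathcal X:x^1\le a2^{-j}\}\subset a\mathcal X_j$ for $a\ge1$. Also, shrinking $\mathcal X_j$ by one half towards one of its points with $x^1=2^{-j}$ gives a subset on which $x^1\ge2^{-j-1}$. These two facts yield
$$\nu_j\ge c2^{-lj},\qquad \int_{\mathcal X}e^{-2^jx^1}dx\le C\nu_j,\qquad \nu_{j+1}\le(1-2^{-l})\nu_j. \tag{6}$$

By Proposition 4, choose an affine map $T_j$ such that $T_j\mathcal X_j$ lies between the balls of radii 1 and $l$. Its coefficients are at most $C2^j$, because $\mathcal X_j\supset2^{-j}\mathcal X$.

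Put $z=T_jx$ and $t=2^jx^1$. The affine function $t$ has range $[0,1]$ on $T_j\mathcal X_j$. After composing $T_j$ with an orthogonal map, we therefore have $t=\alpha z^1+\beta$ with $1/(2l)\le\alpha\le1/2$ and $0\le\beta\le1$. Every $x\in\mathcal X$ belongs to $(1+t)\mathcal X_j$. Hence, on all of $\mathcal X$,
$$z^1\ge2t-2l,\qquad |z|\le3l+2lt. \tag{7}$$
In particular, $a'z\ge t-C$ for every vector $a$ within $1/(2l)$ of the first basis vector $e_1$.

*Step 2: localized hidden layers.* Choose $\omega_0$ as in Lemma 1, with every first-layer weight vector at distance less than $1/(2l)$ from $e_1$. Let $U$ be a closed ball centred at $\omega_0$ on which this distance condition still holds. For a matrix-valued map $M$ on $U$, let $\|M\|$ be the largest Frobenius norm on $U$ of $M$ and its partial derivatives of order at most 2.

Let $\varphi^\infty(\omega)$ be the value of $\varphi$ when all first-layer outputs are replaced by 1, and put $\psi(z,\omega)=\varphi(z,\omega)-\varphi^\infty(\omega)$. Both $1-\tanh y$ and each derivative of $\tanh y$ are $O(e^{-2y})$. By (7) and the chain rule, $\psi(T_jx,\omega)$ and its $\omega$-derivatives up to order $w+3$ are bounded on $\mathcal X\times U$ by
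$$C(1+t)^{w+3}e^{-2t}\le Ce^{-t}.$$

We define three objects.

- $\Psi_j(\omega)$ is the $n\times m$ matrix with rows $(n\nu_j)^{-1/2}\psi(T_jx_i,\omega)'$.
- $\zeta_j\in\mathbb R^n$ has entries $(n\nu_j)^{-1/2}e^{-2^jx_i^1}$. Each column of $\Psi_j$, and of its derivatives up to order $w+3$, is bounded entrywise by $C\zeta_j$.
- $B_j$ has as columns the $v$th columns of $\Psi_j(\omega_0)$ and of $\partial_i\Psi_j(\omega_0)$, for $v\le m$ and $i\in I_v$.

*Step 3: near orthogonality.* The functions defining $B_j$ differ by constants from those of Lemma 1, so they are independent on the unit ball. Restricting the expectation to $\mathcal X_j$ and using $H_2$ gives $\mathrm E\,B_j'B_j\succeq2c_0I$, with $c_0>0$ independent of $j$.

By (6), the variable $(n\nu_j)^{-1}\sum_ie^{-2^jx_i^1}$ has mean at most $C$. For $j\le J$, this variable and the entries of $B_j'B_j$ have variance at most $C/(n\nu_j)\le Cn^{-1/2}$. By Chebyshev's inequality, outside an event of probability $CJn^{-1/2}$,
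$$\sum_ie^{-2^jx_i^1}\le Cn\nu_j,\qquad B_j'B_j\succeq c_0I\qquad(1\le j\le J). \tag{8}$$
From now on we condition on an $X$ satisfying (8), and on the space $V$ of Lemma 2.

For $j\le j'$, (8) gives $\zeta_j'\zeta_{j'}\le C(\nu_{j'}/\nu_j)^{1/2}$. By (6), the Gram matrix of the $\zeta_j$ has bounded row sums. Therefore $\sum_j(\zeta_j'h)^2\le C|h|^2$ for every $h\in\mathbb R^n$. Apply this to the entrywise absolute value of each row of a matrix $H$ with $n$ columns. We obtain
$$\sum_{j=1}^J\|H\Psi_j\|^2\le C\|H\|_F^2. \tag{9}$$

Take $H=I-P$, for which $\|H\|_F^2=\rho+1$. Then all but at most $C$ indices satisfy $\|(I-P)B_j\|_F^2\le c_0/2$. Call these indices *good*; there are at least $J/2$ of them. For good $j$,
$$\tfrac12c_0I\preceq B_j'PB_j\preceq CI. \tag{10}$$
The maps $\Psi_j$ are uniformly Lipschitz. After shrinking $U$ to a smaller constant radius, we also have, for good $j$,
$$|P\Psi_j(\omega)a|\ge c|a|\qquad(\omega\in U,\ a\in\mathbb R^m). \tag{11}$$

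*Step 4: a stable loss of rank.* The *jet* of a map $M:U\to\mathbb R^{k\times m}$ is the list $(M(\omega_0),\partial_1M(\omega_0),\dots,\partial_wM(\omega_0))$. We measure jets by the largest Frobenius norm in the list. We construct a target jet $(N_0,\dots,N_w)$.

Choose an $m\times r$ matrix $W$, with rows $W_v'$, any $r$ of which are independent. Recall that $k=\kappa+(m-r)$. Let $N_0$ have its first $\kappa$ rows equal to zero, and kernel equal to the column space of $W$.

Let $v(i)\in\{1,\dots,m\}$ be congruent to $i$ modulo $m$. Number the hidden parameters so that $i\in I_{v(i)}$. To do so, list the last-layer parameters first, cycling through the units, and then list the others. Put
$$N_i=e_{\lceil i/r\rceil}\,e_{v(i)}'\quad(1\le i\le r\kappa),\qquad N_i=0\quad(r\kappa<i\le w).$$
This uses $r\kappa\le w$. Note that the $v$th column of $N_i$ vanishes whenever $i\notin I_v$.

Any $r$ consecutive indices have distinct values of $v(i)$. So the matrices $N_iW=e_{\lceil i/r\rceil}W_{v(i)}'$, restricted to their first $\kappa$ rows, span $\mathbb R^{\kappa\times r}$. On the other hand, the tangent space at $N_0$ to the manifold of matrices of rank $m-r$ consists of the $N$ for which the first $\kappa$ rows of $NW$ vanish. A $C^1$ map with the target jet therefore meets this manifold transversally at $\omega_0$.

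Let $\mathcal G(D,\tau)$ be the set of $C^2$ maps with $\|M\|<D$ whose jet is at distance less than $\tau$ from the target. We claim that for each $D$ there is $\tau\in(0,1]$ such that every map in $\mathcal G(D,\tau)$ has rank $m-r$ somewhere on $U$.

Otherwise, take counterexamples with $\tau\to0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a map with the target jet. A transversal intersection at an interior point persists under small $C^1$ perturbations, which is a contradiction.

*Step 5: one cap.* Fix a good $j$ and put $M_j=\Gamma P\Psi_j$. Let $P_j$ be the orthogonal projector onto the column space of $PB_j$. Then
$$M_j=\Gamma P_j\Psi_j+\Gamma(P-P_j)\Psi_j .$$
The two terms are independent, and the second has zero jet.

Apart from the columns that vanish because $i\notin I_v$, the jet of $M_j$ is the matrix $\Gamma PB_j$. Its rows are independent centred Gaussian vectors, with covariance bounded as in (10). So for each $\tau\in(0,1]$, the jet lies within $\tau/2$ of the target with probability at least some $\pi(\tau)>0$, uniformly in $j$, $n$, $X$ and $V$. On this event (10) gives $\|\Gamma P_j\|_F\le C$. By (9), $\|\Gamma P_j\Psi_j\|\le D_1$, with $D_1$ independent of $\tau$.

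Each derivative of the second term, up to order $w+3$, has mean square at most $C|\zeta_j|^2\le C$ at every point of $U$. By the Sobolev embedding $H^{w+3}(U)\subset C^2(U)$ and Markov's inequality, this term has norm at most a constant $D_2$ with probability at least $1/2$.

Now set $D=D_1+D_2+1$, take $\tau$ from Step 4, and write $\mathcal G=\mathcal G(D,\tau)$. With distance measured by $\|\cdot\|$, we have shown that
$$\Pr\big(\operatorname{dist}(M_j,\mathcal G^c)\ge\tau/2\big)\ge\pi(\tau)/2. \tag{12}$$

*Step 6: all caps together.* Define
$$Z(\Gamma)=\sum_{j\text{ good}}\operatorname{dist}(M_j,\mathcal G^c).$$
By (12), $\mathrm EZ\ge cJ$. By the Cauchy–Schwarz inequality and (9),
$$|Z(\Gamma)-Z(\tilde\Gamma)|\le\sum_j\|(\Gamma-\tilde\Gamma)P\Psi_j\|\le C\sqrt J\,\|\Gamma-\tilde\Gamma\|_F .$$
Proposition 5 gives $\Pr(Z=0)\le e^{-cJ}$.

If $Z>0$, some $M_j$ with $j$ good belongs to $\mathcal G$, and so has an $r$-dimensional kernel at some $\omega\in U$. Lemma 2 transfers this to $K$. With conditional probability at least $1-e^{-cJ}$, there are a good $j$, a point $\omega\in U$ and an $r$-dimensional space $\mathcal A\subset\mathbb R^m$ such that $\Psi_j(\omega)\mathcal A\perp K$.

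*Step 7: the output layer.* Let $\Phi$ have rows $\varphi(T_jx_i,\omega)'$, with mean row $\bar\varphi'$. These are the features of a network whose hidden parameters are at most $C2^J$ in absolute value. Let $\Phi_c$ and $Y_c$ be $\Phi$ and $Y$ with their columns centred.

For $a\in\mathcal A$, the vector $\Phi_ca$ is orthogonal to $K$ and to $\mathbf 1$. So $\Phi_ca=Y_cu$ for a unique $u$, which depends linearly on $a$. By (11) and $P\mathbf 1=0$,
$$\sqrt n\,s\,|u|\ \ge\ |\Phi_ca|\ \ge\ \sqrt{n\nu_j}\,|P\Psi_j(\omega)a|\ \ge\ c\sqrt{n\nu_j}\,|a| .$$
Hence these vectors $u$ form an $r$-dimensional space. Define $A'u=a$ on this space and $A'=0$ on its orthogonal complement, and put $a_0=\bar y-A\bar\varphi$. Then $R(\theta)=Y_c-\Phi_cA'$ vanishes on the space, so $\dim\ker S(\theta)\ge r$.

By (6), both $\|A\|_{\rm op}$ and $|a_0-\bar y|$ are at most $Cs2^{lJ/2}$. By (5), $\theta\in\Theta_b$ once $b$ is large. The total failure probability is at most
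$$CJn^{-1/2}+e^{-cJ}\le C\min(d,b)^{-c}.\qquad ∎$$
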